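# Entropy as a Barrier: Robust Safety of Gaussian Actors with Large Failure Penalties on Regular Viability Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained with an entropy bonus and a failure penalty have been observed to remain safe under additional action noise. We give a proof of this phenomenon for Gaussian actors and identify the robust control problem they solve. We study exactly optimal policies for deterministic, possibly nonlinear dynamics. Both state and action limits are penalized, and the viability kernel is assumed to be regular. As the penalty $p$ grows, the learning problem converges to optimal control with a logarithmic barrier on the unknown viable set, weighted by the temperature. On any fixed horizon and for large $p$, the mode of the policy withstands adversarial noise of almost $\sqrt{2\ln p}$ of its own standard deviations at every step, and this constant is sharp. If the system is also locally controllable and the discount factor is close to one, the mode is safe forever against persistent noise of a size independent of $p$. We verify the assumptions for three classes of systems, including a torque-limited inverted pendulum. For unrestricted policies, the mode can fail under arbitrarily small noise at every temperature.

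## 1 Introduction

A controller is robustly safe if it avoids failure even when its actions are perturbed. Control theory obtains this property by tightening constraints, which requires a model. Robust reinforcement learning (RL) usually obtains it by training against an adversary. Massiani, von Rohr, Haverbeck and Trimpe [1] found experimentally that neither is needed. An entropy bonus and a failure penalty already yield policies whose mode tolerates action noise, and more so at higher temperatures.

They left the explanation open. They conjectured that entropy regularization softly tightens the constraints, so that trajectories remain with high probability in a set that a robust controller can keep invariant. They also asked for a noise model to which the mode is robust.

We answer both questions for Gaussian actors in the limit of large penalties. The choice of actor matters. The theory in [1] concerns unrestricted policies on finite spaces, whereas its benchmarks use soft actor-critic (SAC) [2], whose actor is built from a Gaussian. With continuous actions, an unrestricted policy can place its mode on the constraint and cut off its density there (Section 6.1). A Gaussian cannot. To approach the constraint it must shrink its variance, and it then loses entropy like the logarithm of the remaining distance. We show that this effect survives dynamic programming and turns the entropy bonus into an interior-point barrier.

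**Contributions.** Our results concern optimal Gaussian policies for deterministic systems with penalized action limits and a regular viability kernel (Assumption 1). They hold on compact sets of robustly viable initial states, as specified in that assumption.

1. As the penalty $p$ grows, the problem converges to maximizing the reward plus the temperature times the log-volume of the largest ellipsoid of viable actions around the chosen action (Theorem 1).
2. For a fixed horizon and large $p$, the mode tolerates all disturbances of $s\sqrt{2\ln p}$ standard deviations if $s<1$, and does not if $s>1$ (Theorem 2).
3. Under local controllability, for discount factors close to one and large $p$, the mode is safe for all time against adversarial noise of a size independent of $p$. The softly invariant sets conjectured in [1] then exist (Theorem 3).

We assume no convexity and no relation between the reward and safety. The results are asymptotic: we do not estimate the required penalty.

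Section 2 discusses related work, and Sections 3 and 4 set up the problem. Section 5 states the results and Section 6 gives examples. The proofs are in the appendix.

## 2 Related work

**Viability and safety in RL.** Viability theory describes the states from which failure can be avoided [3]. Heim et al. [4] measure the safety of a state by the volume of its viable actions, and our barrier is a local version of the logarithm of this measure. Large penalties recover the constrained optimum without entropy under suitable conditions [5], and approximate it with entropy on finite spaces [1]. Neither result provides a margin. For Gaussian actors, the limit is a different problem that does provide one.

**Robustness in optimal control.** Logarithmic barriers are used by design in model predictive control [6]. Zhang et al. [7] treat the disturbance set of a linear system as a decision variable and reward its log-volume. Our limit problem has a similar objective, which here arises from model-free training. The link between Gaussian tails and ellipsoids of radius $\sqrt{2\ln p}$ is familiar from robust optimization [8], and small-noise limits connect stochastic and robust escape problems [9]. Maximizing the entropy of a Gaussian inside a feasible region goes back to design centering [10]. Gaussian variational methods are also used in motion planning, where entropy was observed to favor safer paths [11].

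Our convergence proof uses the relaxed limits of Barles and Perthame [12]. Using a discounted value function as a Lyapunov function is also established [13]. That approach requires a cost that detects the target set, whereas our reward is arbitrary.

**Robustness in RL.** Regularization is known to protect the *return* against changes in rewards or dynamics [14, 15]. Action-robust RL trains against an adversary [16]. Policy smoothing certifies the return of a randomized policy against observation attacks with a finite total budget [17]. We obtain sure constraint satisfaction for the deterministic mode, against an adversary that is absent from training and acts at every step.

## 3 Preliminaries

### 3.1 Entropy-regularized RL with a Gaussian actor

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be continuous dynamics. Let $\mathcal X\subset\mathbb R^n$ and $\mathcal A\subset\mathbb R^m$ be compact sets of allowed states and actions, and set
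$$\mathcal S=\{(x,a)\in\mathcal X\times\mathcal A: f(x,a)\in\mathcal X\}.$$
A state-action pair outside $\mathcal S$ is a *failure*. It incurs the penalty $p$ and ends the episode. The reward $r:\mathcal X\times\mathbb R^m\to\mathbb R$ is continuous, and $|r|$ grows at most linearly in the action. We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^m$.

A Gaussian actor plays $A=\mu(x)+M(x)\xi$ with $\xi\sim\mathcal N(0,I)$. The mode $\mu(x)$ ranges over a fixed closed ball containing $\mathcal A$. The scale satisfies $M(x)\in\mathcal M$ and $M(x)\preceq\bar\sigma I$ for a fixed $\bar\sigma>0$. Here $\mathcal M$ is the set of positive definite scalar, diagonal, or symmetric matrices; all three choices are allowed. The entropy is $\mathcal H(M)=\ln\det M+\frac m2\ln(2\pi e)$.

For a temperature $\alpha>0$ and discount factor $\gamma\in(0,1)$, the optimal value satisfies
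$$V_p(x)=\max_{\mu,M}\Big\{\alpha\mathcal H(M)+\mathbb E\big[r(x,A)+\gamma V_p(f(x,A))\mathbf 1_{\mathcal S}(x,A)-p\mathbf 1_{\mathcal S^c}(x,A)\big]\Big\}.\tag{1}$$
For large $p$, this equation has a unique bounded solution and a Borel maximizer (Appendix A.1). We fix any such maximizer $(\mu_p,M_p)$.

*Remark 1 (Squashing).* A tanh-squashed actor fits this model if saturation is penalized. One takes the unsquashed variable as the action, adds $\alpha\sum_i\ln(1-\tanh^2a_i)$ to the reward, and lets $\mathcal A$ be a large box. We do not treat squashing without such a penalty.

### 3.2 Viability

**Definition 1 (Robust viability kernel).** For $\epsilon\ge0$, let $\mathcal X_\epsilon$ be the largest subset of $\mathcal X$ in which every $x$ has an action $a$ such that $(x,a+w)\in\mathcal S$ and $f(x,a+w)\in\mathcal X_\epsilon$ for all $|w|\le\epsilon$.

The viability kernel is $\mathcal X_V=\mathcal X_0$, and the viable set is $\mathcal Q_V=\{(x,a)\in\mathcal S:f(x,a)\in\mathcal X_V\}$. Both are compact. The slice $\mathcal Q_V[x]$ is the set of viable actions at $x$. After any other action, failure is inevitable.

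**Definition 2 (Margin and barrier).** The margin and the barrier of an action $a$ at $x$ are
$$d(x,a)=\operatorname{dist}\big(a,\mathbb R^m\setminus\mathcal Q_V[x]\big),\qquad b(x,a)=\sup\{\ln\det Y:Y\in\mathcal M,\ a+Y\mathbb B\subset\mathcal Q_V[x]\},$$
with $\sup\emptyset=-\infty$.

With $D=\max(1,\operatorname{diam}\mathcal A)$, we have
$$m\ln d\le b\le\ln d+(m-1)\ln D.\tag{2}$$
Indeed, the ball of radius $d>0$ is feasible, and every feasible ellipsoid has shortest semi-axis at most $d$. For scalar $\mathcal M$, we simply have $b=m\ln d$.

## 4 Problem formulation

After training, the mode is deployed under action noise:
$$x_{t+1}=f\big(x_t,\mu_p(x_t)+w_t\big).\tag{3}$$
The disturbances $w_t$ may be chosen with full knowledge of the state and the policy.

**Question 1.** Which control problem does the mode solve when the penalty is large?

**Question 2.** Against which disturbances, and for how long, is (3) safe?

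Our first assumption says that margins vary continuously, and that acting with a margin leads to robustly viable states.

**Assumption 1 (Regular viability kernel).** There are a continuous function $\rho:\mathcal X_V\to[0,1]$ with $\mathcal O=\{\rho>0\}\neq\emptyset$, an integer $N\geq1$, and constants $c,\beta>0$ such that:

- (a) every $x\in\mathcal O$ belongs to $\mathcal X_{\rho(x)}$;
- (b) the restriction of $d$ to $\mathcal O\times\mathbb R^m$ is continuous, and $f(x,a)\in\mathcal O$ whenever $x\in\mathcal O$ and $d(x,a)>0$;
- (c) if the first $N$ actions of a trajectory from $\mathcal O$ have margins at least $\delta\in(0,1]$, then $\rho(x_N)\ge c\delta^\beta$.

The second assumption is used only for Theorem 3.

**Assumption 2 (Local controllability).** For every $\eta>0$ there is $\eta'>0$ with the following property. Let $(x_t,a_t)_{t<N}$ be a trajectory in $\mathcal S$, and let $y_0\in\mathcal X$ satisfy $|y_0-x_0|\le\eta'$. Then some trajectory $(y_t,a'_t)_{t<N}$, not necessarily in $\mathcal S$, has $y_N=x_N$ and $|y_t-x_t|+|a_t'-a_t|\le\eta$ for $t<N$.

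Both assumptions persist when $N$ is increased, so a common $N$ is no restriction.

**Proposition 1.** *Assumptions 1 and 2 hold in each of the following cases, with $\mathcal O$ containing the interior of $\mathcal X_V$.*

1. *Fully actuated systems with arbitrary obstacles: $f(x,a)=F(x)+G(x)a$ with $F,G$ continuous and $G(x)$ invertible, where every $x\in\mathcal X$ has an action in $\operatorname{int}\mathcal A$ leading to $\operatorname{int}\mathcal X$. Here $\mathcal O=\mathcal X_V=\mathcal X$.*
2. *Controllable linear systems, where $\mathcal X$ and $\mathcal A$ are convex and contain the origin in their interiors.*
3. *The inverted pendulum $\omega'=\omega+h(k\sin\theta+a)$, $\theta'=\theta+h\omega'$, with $h,k>0$ and constraints $|\theta|\le\bar\theta$, $|\omega|\le2\bar\theta/h$, $|a|\le\bar a$, where $0<\bar\theta<\pi/2$ and $0<\bar a<k\sin\bar\theta$.*

## 5 Theoretical results

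### 5.1 Entropy as a barrier

**Explanation.** Suppose that the viable actions form a half-line. Place the mode at distance $d$ from its endpoint, with standard deviation $d/z$. Up to a constant, entropy and penalty contribute
$$\alpha\ln d-\alpha\ln z-p\,\mathbb P[\xi>z].$$
The last two terms do not involve $d$, and they balance at $z\approx\sqrt{2\ln p}$. The penalty therefore sets the margin in units of standard deviations. The remaining term, $\alpha\ln d$, sets it in physical units.

This suggests the scale $\kappa_p=\sqrt{2\ln p}$ and the deterministic problem
$$U(x)=\sup\Big\{\sum_{t\ge0}\gamma^t g(x_t,a_t):x_0=x,\ x_{t+1}=f(x_t,a_t),\ (x_t,a_t)\in\mathcal Q_V\Big\},\qquad g=r+\alpha b.\tag{4}$$
We call a viable action $a$ *optimal* at $x\in\mathcal O$ if $U(x)=g(x,a)+\gamma U(f(x,a))$. A finite or infinite trajectory is optimal if all its actions are.

**Theorem 1.** *Let Assumption 1 hold, and fix $\alpha>0$ and $\gamma\in(0,1)$. Then $U$ is finite and continuous on $\mathcal O$, and*
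$$V_p+\frac{\alpha m}{2(1-\gamma)}\ln\frac{\ln p}{\pi e}\ \longrightarrow\ U\qquad(p\to\infty)$$
*uniformly on compact subsets of $\mathcal O$.*

*If $p_j\to\infty$ and $x_j\to x$ in $\mathcal O$, then $\big(\mu_{p_j}(x_j),\kappa_{p_j}M_{p_j}(x_j)\big)$ is bounded. For each of its limit points $(a,Y)$, the action $a$ is optimal at $x$, and $Y$ attains the supremum defining $b(x,a)$.*

The policy thus becomes deterministic while its mode keeps a positive margin. Its rescaled covariance describes a largest ellipsoid of viable actions around the mode, although the agent is never told the viable set.

**The role of the temperature.** For a viable trajectory $\tau$, define its mean reward and its geometric mean margin by
$$R(\tau)=(1-\gamma)\sum_t\gamma^tr(x_t,a_t),\qquad\Lambda(\tau)=\exp\Big(\frac{1-\gamma}m\sum_t\gamma^tb(x_t,a_t)\Big).$$

**Corollary 1.** *Under Assumption 1, fix $r$, $\gamma$ and $x\in\mathcal O$, and let $\tau_\alpha$ solve (4) at temperature $\alpha$. Then $\tau_\alpha$ is Pareto optimal for $(R,\Lambda)$ among viable trajectories from $x$, and $\Lambda(\tau_\alpha)$ is nondecreasing in $\alpha$. If $x\in\mathcal X_\epsilon$, then*
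$$\Lambda(\tau_\alpha)\ge\epsilon\,e^{-\Delta/(\alpha m)},\qquad\Delta=\max_{\mathcal S}r-\min_{\mathcal S}r.$$

At high temperatures, the mean margin is therefore almost as large as any noise level that any controller can tolerate.

### 5.2 A sharp noise model for the mode

**Theorem 2.** *Let Assumption 1 hold. Fix $\alpha>0$, $\gamma\in(0,1)$, a compact set $\mathcal K\subset\mathcal O$, a horizon $T\in\mathbb N$ and $s>0$. Consider disturbances with*
$$|M_p(x_t)^{-1}w_t|\le s\sqrt{2\ln p}.\tag{5}$$
*The following hold for all sufficiently large $p$.*

1. *If $s<1$, every trajectory of (3) from $\mathcal K$ that obeys (5) takes only viable actions in its first $T$ steps. If $\mathcal O=\mathcal X_V$, this holds with $T=\infty$.*
2. *If $s>1$, then at every $x_0\in\mathcal K$ a single disturbance obeying (5) can make failure inevitable.*

The tolerated noise exceeds the scale of the exploration noise by an unbounded factor. This gives a precise form to the observation in [1] that the mode survives stronger noise than it was trained with.

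### 5.3 Robust safety for all time

A positive margin at each step does not prevent a slow drift toward the edge of the viability kernel. Such drift can even be optimal (Section 6.2). A long effective horizon rules it out.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Fix $\alpha>0$ and a compact set $\mathcal K\subset\mathcal O$. There is $\gamma_0<1$ such that every $\gamma\in[\gamma_0,1)$ admits constants $\epsilon,\nu,p_0>0$ with the following property. For each $p\ge p_0$, there is a set $\mathcal R_p$ with $\mathcal K\subset\mathcal R_p\subset\mathcal X_\epsilon$ such that:*

1. *every trajectory of (3) from $\mathcal R_p$ with $\sup_t|w_t|\le\epsilon$ stays in $\mathcal R_p$ and never fails;*
2. *for every $T$, the stochastic policy started in $\mathcal R_p$ stays there for $T$ steps without failing, with probability at least $1-Tp^{-\nu}$.*

*Sketch of proof.* Consider $2N$ steps of an optimal trajectory of (4) whose initial value is not too low. If one margin is very small, the trajectory pays a large barrier cost, so $U$ must increase. Otherwise, local controllability bounds the oscillation of $U$ near the trajectory, independently of $\gamma$. The initial values of such trajectories then lie in a bounded number of intervals of bounded length.

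The available levels span an interval of length $1/(1-\gamma)$, so some wide band of levels avoids all these intervals. Optimal trajectories can only move upward through this band, and they cannot jump over it. Theorem 1 transfers this strict invariance to the disturbed mode. ∎

**Answers to the questions.** Under Assumption 1, the mode asymptotically solves the barrier problem (4), and (5) is its exact noise model on fixed horizons. Under the further hypotheses of Theorem 3, the set $\mathcal R_p$ is softly invariant in the sense proposed in [1]. The robust controller that keeps it invariant is the mode itself.

## 6 Examples

### 6.1 The policy class matters

Let $f(x,a)=a$, $\mathcal X=\{1\le|x|\le3\}$, $\mathcal A=[-4,4]$ and $r=|a|$. This system belongs to case 1 of Proposition 1.

Suppose first that all densities on $\mathcal A$ are allowed. The optimal value is a constant $V$, which is positive because the uniform density on $\mathcal X$ has positive value. The optimal density is proportional to $e^{(|a|+\gamma V)/\alpha}$ on $\mathcal X$ and to $e^{(|a|-p)/\alpha}$ elsewhere. For every $\alpha$, $\gamma$ and $p>1$, its modes are $\pm3$, which fail under arbitrarily small noise. Its mean is $0$, which fails without noise.

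For the Gaussian actor, (4) reduces to maximizing $|a|+\alpha\ln\min(|a|-1,3-|a|)$. The solutions satisfy $|a|=3-\min(\alpha,1)$. By Theorem 1, the mode tolerates forever any fixed noise level below $\min(\alpha,1)$ once $p$ is large.

### 6.2 The discount factor matters

Let $f(x,a)=\lambda x+a$ with $1<\lambda<2$. Take $|a|\le1$, $|x|\le1/(\lambda-1)$, $r=0$ and $1/2\le\gamma<1/\lambda$. In the variables $y=1/(\lambda-1)-x$ and $u=1+a$, the dynamics are $y'=\lambda y-u$, and $d\le u$.

Maximizing $\sum\gamma^t\ln u_t$ subject to $y_t\ge0$ is the classical consumption problem with logarithmic utility. Its unique solution is $u_t=(1-\gamma)\lambda y_t$, which gives $y_{t+1}=\gamma\lambda y_t$. For small $y_0>0$, this trajectory is viable and has margins exactly $u_t$. It is therefore the unique solution of (4), and its margins tend to zero.

By Lemma 4 below, the undisturbed mode converges to this trajectory on every finite horizon. Hence no $\epsilon>0$ works for all large $p$, and the condition on $\gamma$ in Theorem 3 cannot be dropped.

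### 6.3 Pendulum

The following comparison is heuristic. The pendulum in [1] has $k=15$, $\bar a=6$ and reward $-(\theta-\theta^\star)^2$, with $\theta^\star=40^\circ$. At rest at an angle $\theta\ge0$, its distance to the torque limit is $\bar a-k\sin\theta$. Problem (4) then suggests maximizing
$$-(\theta-\theta^\star)^2+\alpha\ln(\bar a-k\sin\theta).$$
For $\alpha=0.1$, $0.3$ and $1$, the maximizers are $16.5^\circ$, $7.8^\circ$ and $0^\circ$. The learned angles drawn in [1, Fig. 4] are about $15^\circ$, $7^\circ$ and $1^\circ$. No parameter was fitted, although that experiment uses SAC with a moderate penalty and lies outside our theorems.

## 7 Conclusion

For Gaussian actors on regular viability kernels, entropy regularization with large penalties on state and action violations is a barrier method. The temperature trades reward against the physical margin, and the penalty fixes the ratio of that margin to the exploration noise. With local controllability and a long effective horizon, the mode is robustly safe for all time. Explicit bounds on $p_0$ and $\epsilon$, squashed actors with unpenalized saturation, and discontinuous margins remain open.

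## A Proofs

### A.1 Preparations

Let $\bar r$ bound $\mathbb E|r(x,A)|$ over all admissible $(x,\mu,M)$. It also bounds $|r|$ on $\mathcal S$. By (2), $g\le\bar g:=\bar r+\alpha m\ln D$. From $x\in\mathcal X_\epsilon$, Definition 1 gives a trajectory with all margins at least $\epsilon$. Hence
$$-\bar r+\alpha m\ln\epsilon\le(1-\gamma)U(x)\le\bar g\qquad(x\in\mathcal X_\epsilon).\tag{6}$$
In particular, $U$ is finite on $\mathcal O$. Optimal actions therefore have positive margins and keep the state in $\mathcal O$. We set $U=-\infty$ outside $\mathcal X_V$, and write $g_t,d_t$ for the values of $g,d$ along a trajectory.

Define $\mathcal Q_0=\mathcal S$ and $\mathcal Q_{k+1}=\{(x,a)\in\mathcal S:\mathcal Q_k[f(x,a)]\ne\emptyset\}$. These sets are compact and decreasing. By compactness, their intersection is $\mathcal Q_V$.

**Well-posedness of (1).** Consider bounded upper semicontinuous functions $V$ on $\mathcal X$ with $\gamma V\ge-p$. Since $\mathcal S$ is closed, the integrand in (1) is upper semicontinuous for such $V$. By Fatou's lemma, so is the objective in $(x,\mu,M)$, extended by $-\infty$ to singular $M$. The extended parameter set is compact. The maximum is thus upper semicontinuous in $x$ and is attained by a Borel selector [18, Prop. 7.33].

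Choosing $M=\bar\sigma I$ shows that the maximum is at least $-p-\bar r+\alpha\mathcal H(\bar\sigma I)$, which exceeds $-p/\gamma$ for large $p$. The Bellman operator is a $\gamma$-contraction and preserves this closed class of functions. Its unique bounded fixed point $V_p$ therefore belongs to the class.

**Normalization.** Put
$$c_p=\frac{\alpha m}{2(1-\gamma)}\ln\frac{\ln p}{\pi e},\qquad U_p=V_p+c_p,\qquad p'=p-\gamma c_p,\qquad Y_p=\kappa_pM_p.$$
Let $W_p=\gamma U_p\circ f$ on $\mathcal S$ and $W_p=-p'$ elsewhere. Then $W_p\ge-p'$ everywhere, and $p'/p\to1$. Equation (1) becomes
$$U_p(x)=\max_{\mu,Y}\big\{\alpha\ln\det Y+\mathbb E[r(x,A)+W_p(x,A)]\big\},\qquad A=\mu+Y\xi/\kappa_p.\tag{7}$$

**Gaussian estimates.** For fixed $s,\eta>0$,
$$\mathbb P[|\xi|>s\kappa_p]=p^{-s^2+o(1)},\qquad\mathbb P[|A-z|\le\eta]\ge p^{-s^2-o(1)}\quad\text{for }z\in\mu+sY\mathbb B.\tag{8}$$
The first is the standard tail estimate. The second event contains a ball of radius $\eta/\bar\sigma$ in $\xi$-space whose center has norm at most $s\kappa_p$. Bounding the density on this ball proves the second estimate, uniformly in admissible $\mu,Y$ and in $z$.

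### A.2 Proof of Theorem 1 and Corollary 1

In this subsection, $C$ denotes positive constants that may depend on $\alpha$ and $\gamma$ but not on $p$.

**Lemma 1.** *For large $p$, we have $U_p\le C$ on $\mathcal X$, and $\|Y_p(x)\|\le D+3$ wherever $U_p(x)>-\sqrt p$. For each fixed $k$ and large $p$, we have $W_p\le-\gamma^kp/2$ outside $\mathcal Q_k$.*

*Proof.* The reward and entropy terms of (7) sum to at most $h_p=\bar r+\alpha m\ln(\bar\sigma\kappa_p)$. For large $p$, this is positive and $O(\ln\ln p)$. Thus $U_p\le h_p/(1-\gamma)$.

If $(x,a)\in\mathcal S\setminus\mathcal Q_{k+1}$, then every pair at $f(x,a)$ lies outside $\mathcal Q_k$. Induction gives $W_p\le-\gamma^kp'+\gamma h_p/(1-\gamma)$ outside $\mathcal Q_k$, which proves the last claim.

If $\|Y_p(x)\|>D+3$, one endpoint of the longest axis of $\mu_p(x)+\frac12Y_p(x)\mathbb B$ is at distance more than $1$ from $\mathcal A$. By (8),
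$$U_p(x)\le\frac{h_p}{1-\gamma}-p'p^{-1/4-o(1)}\le-\sqrt p.$$
Finally, let $u=\max(0,\sup U_p)$. Every $x$ satisfies either $U_p(x)\le-\sqrt p$ or $U_p(x)\le\bar r+\alpha m\ln(D+3)+\gamma u$. Hence $u\le C$. ∎

For $x\in\mathcal X$, let $\overline U(x)$ be the upper limit of $U_p(y)$ as $p\to\infty$ and $y\to x$ in $\mathcal X$, with $y=x$ allowed.

**Lemma 2.** *Let $p_j\to\infty$, $x_j\to x$ in $\mathcal X$, and $U_{p_j}(x_j)\to u>-\infty$. Then $(\mu_{p_j}(x_j),Y_{p_j}(x_j))$ is bounded. Each limit point $(a,Y)$ satisfies $Y\in\mathcal M$, $a+Y\mathbb B\subset\mathcal Q_V[x]$, and*
$$u\le r(x,a)+\alpha\ln\det Y+\gamma\overline U(f(x,a)).\tag{9}$$
*Consequently, $\overline U\le U$.*

*Proof.* Boundedness follows from Lemma 1. Pass to a subsequence with parameters $(\mu_j,Y_j)\to(a,Y)$. Since $W_p\le C$, equation (7) bounds $\ln\det Y_j$ from below, so $Y\in\mathcal M$.

Suppose that $z=a+sYe$ is not viable at $x$, for some $s\in(0,1)$ and $|e|\le1$. Then $(x,z)\notin\mathcal Q_k$ for some $k$. Since $\mathcal Q_k$ is closed, there is $\eta>0$ such that the $\eta$-ball around $\mu_j+sY_je$ misses $\mathcal Q_k[x_j]$ for large $j$. Lemma 1 and (8) give
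$$U_{p_j}(x_j)\le C-\tfrac12\gamma^kp_j^{1-s^2-o(1)}\to-\infty,$$
a contradiction. As $\mathcal Q_V[x]$ is closed, it contains $a+Y\mathbb B$.

For every $\xi$, the action $A_j=\mu_j+Y_j\xi/\kappa_{p_j}$ tends to $a$. Therefore $\limsup W_{p_j}(x_j,A_j)\le\gamma\overline U(f(x,a))$. The reverse Fatou lemma, together with dominated convergence for the reward, yields (9).

If $\overline U(x)>-\infty$, apply (9) to a sequence attaining $\overline U(x)$. This gives a viable $a$ with $\overline U(x)\le g(x,a)+\gamma\overline U(f(x,a))$. Iterating and using $\overline U\le C$ produces a viable trajectory with $\overline U(x)\le\sum\gamma^tg_t\le U(x)$. ∎

**Lemma 3.** *There is $C$ such that, for each $\epsilon\in(0,1]$ and all $p$ large enough depending on $\epsilon$, we have $U_p\ge-C\ln(2/\epsilon)$ on $\mathcal X_\epsilon$.*

*Proof.* Let $u=\min(0,\inf_{\mathcal X_\epsilon}U_p)$, which is finite. At $x\in\mathcal X_\epsilon$, use the action from Definition 1 as the mode, and take $Y=\frac\epsilon2I$. By (8), the noise exceeds $\epsilon$ with probability $p^{-4+o(1)}$. Since $W_p\ge-p'$, equation (7) gives, for large $p$,
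$$U_p(x)\ge-\bar r-\alpha m\ln(2/\epsilon)-1+\gamma u.$$
The right side is negative, so it also bounds $u$ from below. Solving for $u$ proves the claim. ∎

*Proof of Theorem 1.* For $x\in\mathcal O$, let $\underline U(x)$ be the lower limit of $U_p(y)$ as $p\to\infty$ and $y\to x$ in $\mathcal O$, with $y=x$ allowed. Assumption 1(a), continuity of $\rho$ and Lemma 3 give
$$\underline U(x)\ge-C\ln(4/\rho(x)).\tag{10}$$

We claim that, for $x\in\mathcal O$ and $d(x,a)>0$,
$$\underline U(x)\ge g(x,a)+\gamma\underline U(f(x,a)).\tag{11}$$
Take $Y\in\mathcal M$ with $a+Y\mathbb B\subset\mathcal Q_V[x]$, a number $s\in(0,1)$, and a sequence $(p_j,x_j)$ attaining $\underline U(x)$. The function $d(x,\cdot)$ is positive on the compact set $Z=a+sY\mathbb B$. By Assumption 1(b) and compactness, there is $\epsilon>0$ such that $d(x_j,z)>0$ and $\rho(f(x_j,z))\ge\epsilon$ for all $z\in Z$ and large $j$. By Lemma 3, $W_{p_j}(x_j,\cdot)$ is then bounded below on $Z$, uniformly in large $j$.

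Use the parameters $(a,s^2Y)$ in (7). The action leaves $Z$ with probability $p_j^{-1/s^2+o(1)}=o(1/p_j)$, so this event contributes $o(1)$ to $\mathbb EW_{p_j}$. Fatou's lemma on its complement gives
$$\underline U(x)\ge r(x,a)+\alpha\ln\det(s^2Y)+\gamma\underline U(f(x,a)).$$
Letting $s\to1$ and optimizing over $Y$ proves (11).

Now take any viable trajectory from $x\in\mathcal O$ with $\sum\gamma^tg_t>-\infty$. Its margins are positive, so it remains in $\mathcal O$. By (10) and (11),
$$\underline U(x)\ge\sum_{t<T}\gamma^tg_t-C\gamma^T\ln(4/\rho(x_T)).$$
Since $\gamma^tg_t\to0$, inequality (2) gives $\gamma^t\ln d_t\to0$. Assumption 1(c), applied to the $N$ steps before time $T$, then gives $\gamma^T\ln\rho(x_T)\to0$. Hence $\underline U\ge U$.

Together with Lemma 2, this shows that $U_{p_j}(x_j)\to U(x)$ whenever $p_j\to\infty$ and $x_j\to x$ in $\mathcal O$. Given $x_j\to x$, we may choose $p_j\to\infty$ with $|U_{p_j}(x_j)-U(x_j)|<1/j$, so $U$ is continuous. Uniform convergence on compact sets follows by passing to convergent subsequences.

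Finally, for any limit point $(a,Y)$, inequality (9) gives
$$U(x)\le r(x,a)+\alpha\ln\det Y+\gamma U(f(x,a))\le g(x,a)+\gamma U(f(x,a))\le U(x).$$
Equality holds throughout, so $a$ is optimal and $\ln\det Y=b(x,a)$. ∎

*Proof of Corollary 1.* Optimal actions exist by Theorem 1. Following them solves (4), because $U$ is bounded above. Every solution maximizes $R+\alpha m\ln\Lambda$ and is thus Pareto optimal. As in the proof of [1, Corollary 1], adding the optimality inequalities at two temperatures gives
$$(\alpha'-\alpha)\big(\ln\Lambda(\tau_{\alpha'})-\ln\Lambda(\tau_\alpha)\big)\ge0.$$
Comparing $\tau_\alpha$ with a trajectory whose margins are all at least $\epsilon$ gives the last claim. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *Let Assumption 1 hold, $p_j\to\infty$, and $x_0^j\to x_0$ in $\mathcal O$. Consider trajectories of (3) with $p=p_j$, whose disturbances either obey (5) for a fixed $s<1$ or obey $|w_t^j|\le\epsilon_j\to0$. For every $T$, along a subsequence, the first $T$ actions are viable and $x_t^j\to x_t$ in $\mathcal O$ for $t\le T$. In the second case, the limit is an optimal trajectory.*

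*Proof.* Suppose that $x_t^j\to x_t$ in $\mathcal O$. Along a subsequence, the policy parameters converge to a pair $(a,Y)$ as in Theorem 1, and the executed actions converge to some $z$. In the first case $z\in a+sY\mathbb B$, and in the second $z=a$. In both cases $d(x_t,z)>0$. By Assumption 1(b), the executed actions eventually have positive margins, and $x_{t+1}^j\to f(x_t,z)$ in $\mathcal O$. Induction on $t$ concludes the proof. ∎

*Proof of Theorem 2.* If the first claim failed along a sequence $p_j\to\infty$, we could take the initial states to converge in $\mathcal K$, contradicting Lemma 4. If $\mathcal O=\mathcal X_V$, apply the claim with $\mathcal K=\mathcal X_V$ and $T=1$, and iterate.

If the second claim failed, there would be $p_j\to\infty$ and $x_j\to x$ in $\mathcal K$ with $\mu_{p_j}(x_j)+sY_{p_j}(x_j)\mathbb B\subset\mathcal Q_V[x_j]$. Since $\mathcal Q_V$ is closed, a limit point satisfies $a+sY\mathbb B\subset\mathcal Q_V[x]$. Then $b(x,a)\ge\ln\det Y+m\ln s>\ln\det Y$, contradicting Theorem 1. ∎

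### A.4 Proof of Theorem 3

**Lemma 5.** *Under the hypotheses of Theorem 3, for every $\gamma$ close enough to one there is a level $\ell\le\min_{\mathcal K}U$ with the following property. Every optimal trajectory of length $2N$ with $x_0\in\mathcal O$ and $U(x_0)\ge\ell$ satisfies $U(x_{2N})\ge\ell+1$.*

*Proof.* All constants in this proof are independent of $\gamma$. Assume $\gamma^{2N}\ge1/2$, and set
$$v_0=-\bar r+\alpha m\ln\min_{\mathcal K}\rho,\qquad L=\bar g-v_0+1.$$
By (6), $(1-\gamma)U\ge v_0$ on $\mathcal K$. We consider only optimal trajectories for which $v:=(1-\gamma)U(x_0)\ge v_0-1$. Optimality gives, for $k\le2N$,
$$U(x_k)-U(x_0)=\sum_{t<k}\gamma^{t-k}(v-g_t).\tag{12}$$
The weights lie in $[1,2]$, and $v-g_t\ge-L$. Therefore
$$U(x_{2N})\ge U(x_0)-4NL.\tag{13}$$

*Step 1: a small margin forces an increase.* By (2), we can choose $\delta\in(0,1]$ such that $d<\delta$ implies $g\le v_0-2-4NL$ on $\mathcal Q_V$. Call a trajectory *wide* if $d_t\ge\delta$ for all $t<2N$. If it is not wide, one term in (12) with $k=2N$ is at least $4NL+1$, so
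$$U(x_{2N})\ge U(x_0)+1.\tag{14}$$

*Step 2: wide trajectories occupy few levels.* Put $\underline g=-\bar r+\alpha m\ln(\delta/2)$ and $C_1=2N(L+\bar g-\underline g)$. For a wide trajectory, (12) and $v\le\bar g$ give $|U(x_N)-U(x_0)|\le C_1$. Assumption 1(c) gives $\rho(x_t)\ge\rho_0:=c\delta^\beta$ for $N\le t\le2N$.

The function $\rho$ is uniformly continuous on $\mathcal X_V$. The function $d$ is uniformly continuous on $\{\rho\ge\rho_0/2\}\times\mathbb R^m$, since it vanishes for actions outside $\mathcal A$. Choose $\eta$ so that displacements of size $\eta$ within these sets change $\rho$ by at most $\rho_0/2$ and $d$ by at most $\delta/2$. Take the corresponding $\eta'$ from Assumption 2.

Let $y\in\mathcal O$ satisfy $|y-x_N|\le\eta'$. Assumption 2 provides a nearby trajectory $(y_t,a_t')_{N\le t<2N}$ from $y$ to $x_{2N}$. If $y_t\in\mathcal X_V$, then $\rho(y_t)\ge\rho_0/2$. This implies $d(y_t,a'_t)\ge\delta/2$, and so $y_{t+1}\in\mathcal X_V$. By induction, the trajectory is viable and has $g\ge\underline g$ at each step. Thus
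$$U(y)\ge U(x_N)-N(\bar g-\underline g)\ge U(x_N)-C_1.$$

Partition $\mathcal X$ into finitely many cells of diameter at most $\eta'$, say $n_0$ of them. If two wide trajectories are in the same cell at time $N$, their values at that time differ by at most $C_1$. Their initial values then differ by at most $3C_1$. The initial values of all wide trajectories are therefore covered by $n_0$ intervals of length $3C_1$.

*Step 3: choice of the level.* The numbers $\ell$ for which $[\ell,\ell+4NL+1]$ meets one of these intervals form a set of measure at most $n_0(3C_1+4NL+1)$. Once $1/(1-\gamma)$ exceeds this constant, we can pick
$$\ell\in\Big[\frac{v_0-1}{1-\gamma},\frac{v_0}{1-\gamma}\Big]$$
outside that set. If $U(x_0)\in[\ell,\ell+4NL+1]$, the trajectory is not wide and (14) applies. If $U(x_0)$ is larger, (13) applies. In both cases $U(x_{2N})\ge\ell+1$. ∎

*Proof of Theorem 3.* Fix $\gamma$ and $\ell$ as in Lemma 5. An optimal trajectory with $U(x_0)\ge\ell$ satisfies $\ell\le\gamma^tg_t+\bar g/(1-\gamma)$ for each $t<2N$. By (2), its first $2N$ margins have a uniform positive lower bound. By Assumption 1(c), there is $\rho_1\in(0,\min_{\mathcal K}\rho]$ such that all these trajectories have $\rho(x_{2N})\ge2\rho_1$. The set
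$$\mathcal C=\{x\in\mathcal X_V:\rho(x)\ge\rho_1,\ U(x)\ge\ell\}$$
is a compact subset of $\mathcal O$ and contains $\mathcal K$.

We claim that there are $\epsilon\in(0,1]$ and $p_0$ such that, for $p\ge p_0$, every trajectory of (3) from $\mathcal C$ with $|w_t|\le\epsilon$ survives $2N$ steps and has $x_{2N}\in\mathcal C$. Otherwise, there are counterexamples with $p_j\to\infty$, $\epsilon_j\to0$ and initial states converging in $\mathcal C$. By Lemma 4, a subsequence of them survives and converges in $\mathcal O$ to an optimal trajectory. Its endpoint has $U\ge\ell+1$ and $\rho\ge2\rho_1$. By continuity, $x^j_{2N}\in\mathcal C$ for large $j$, a contradiction.

Let $\mathcal R_p$ be the set of states reachable from $\mathcal C$ under (3) with $|w_t|\le\epsilon$, including $\mathcal C$ itself. Iterating the claim proves the first assertion. The maximality in Definition 1 then gives $\mathcal R_p\subset\mathcal X_\epsilon$.

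After increasing $p_0$, Lemmas 1 and 3 give $\|Y_p\|\le D+3$ on $\mathcal X_\epsilon$. The stochastic policy follows (3) with $w_t=Y_p(x_t)\xi_t/\kappa_p$. It therefore stays in $\mathcal R_p$ without failing as long as $|\xi_t|\le\epsilon\kappa_p/(D+3)$. For large $p_0$, estimate (8) and a union bound prove the second assertion with $\nu=\epsilon^2/(2(D+3)^2)$. ∎

### A.5 Proof of Proposition 1

**Fully actuated systems.** Here $\mathcal X_V=\mathcal X$, and
$$d(x,a)=\min\Big\{\operatorname{dist}(a,\mathcal A^c),\ \inf_{y\notin\mathcal X}\big|G(x)^{-1}(y-f(x,a))\big|\Big\}$$
is continuous. The continuous positive function $\max_ad(x,a)$ has a lower bound $\epsilon_0\in(0,1]$ on $\mathcal X$. Thus $\mathcal X=\mathcal X_{\epsilon_0}$, and Assumption 1 holds with $\rho\equiv\epsilon_0$. Assumption 2 holds with $N=1$ and $a_0'=G(y_0)^{-1}(x_1-F(y_0))$.

**Linear systems.** Write $f(x,a)=Fx+Ga$. Assumption 2 follows from controllability with $N=n$. A stabilizing linear feedback shows that some $\mathcal X_{\epsilon_0}$, with $\epsilon_0\in(0,1]$, contains a neighborhood of the origin. The sets $\mathcal X_V$ and $\mathcal Q_V$ are convex, and taking convex combinations of controllers gives
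$$(1-s)\mathcal X_V+s\mathcal X_{\epsilon_0}\subset\mathcal X_{s\epsilon_0}\qquad(0\le s\le1).$$
Let $\|\cdot\|_V$ be the gauge of $\mathcal X_V$, and put $\rho(x)=\epsilon_0(1-\|x\|_V)$. Then $\mathcal O=\operatorname{int}\mathcal X_V$, and (a) holds.

Write $x\in\mathcal O$ as $(1-s)y$ with $s>0$ and $(y,a_y)\in\mathcal Q_V$. The action $a_0=(1-s)a_y$ lies in $\operatorname{int}\mathcal A$ and leads into $\mathcal O$, so $(x,a_0)\in\operatorname{int}\mathcal Q_V$. Any $a$ with $d(x,a)>0$ is a convex combination of $a_0$, with positive weight, and another viable action. Hence $(x,a)\in\operatorname{int}\mathcal Q_V$ and $f(x,a)\in\mathcal O$.

For $0\le\delta<d(x,a)$, the compact set $\{x\}\times(a+\delta\mathbb B)$ thus lies in $\operatorname{int}\mathcal Q_V$. This makes $d$ lower semicontinuous on $\mathcal O\times\mathbb R^m$. It is upper semicontinuous because $\mathcal Q_V$ is closed, which proves (b).

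For (c), suppose that the first $n$ margins are at least $\delta$, and let $s_0=\operatorname{dist}(x_n,\partial\mathcal X_V)$. Choose a unit vector $q_0$ with $\langle q_0,y-x_n\rangle\le s_0$ for all $y\in\mathcal X_V$. Set $q_i=(F^\top)^iq_0$ and $s_i=s_0(1+D/\delta)^i$. We show by induction that
$$\langle q_i,y-x_{n-i}\rangle\le s_i\qquad(y\in\mathcal X_V).$$
Suppose that this holds for some $i<n$. Since $x_{n-i}+\delta G\mathbb B\subset\mathcal X_V$, we get $|G^\top q_i|\le s_i/\delta$. For $(y,a)\in\mathcal Q_V$, applying the inequality to $Fy+Ga$ gives
$$\langle q_{i+1},y-x_{n-i-1}\rangle\le s_i+D|G^\top q_i|\le s_{i+1}.$$
By controllability, $\max_{i<n}|G^\top q_i|$ has a positive lower bound independent of $q_0$. Thus $s_0\ge c'\delta^n$ for a constant $c'>0$. Since $1-\|x_n\|_V\ge s_0/\operatorname{diam}\mathcal X$, condition (c) follows with $\beta=n$.

**Pendulum.** For Assumption 2, take $N=2$ and choose the two actions so that the angles agree at times $1$ and $2$. The velocities then agree at time $2$, and the corrections are $O(|y_0-x_0|)$.

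For Assumption 1, let $S(\theta)=k\sin\theta$ on $[-\bar\theta,\bar\theta]$, extended affinely with slope $k_0=k\cos\bar\theta>0$. Using $S$ in the dynamics does not change them on $\mathcal X$.

We need a comparison principle. Suppose that two trajectories have initial differences $\Delta\theta_0,\Delta\omega_0\ge0$, and that $k_0\Delta\theta_0+\Delta a_t\ge\eta>0$ for all $t$. Induction gives $\Delta\theta_t\ge\Delta\theta_0$ and $\Delta\omega_t\ge h\eta t$, so $\Delta\theta_t\to\infty$.

For each $x\in\mathbb R^2$, there is a unique $u=\phi(x)$ such that the constant action $-u$ keeps the angle bounded. Uniqueness follows from the comparison principle. For existence, note that under the action $-u$ the regions
$$\{\omega>0,\ S(\theta)>u\}\quad\text{and}\quad\{\omega<0,\ S(\theta)<u\}$$
are invariant, and the angle is unbounded in them. The pairs $(x,u)$ whose trajectories enter these regions form two disjoint open sets. For fixed $x$, the first contains all very negative $u$ and the second all very positive $u$. Some $u$ therefore lies in neither. For this $u$, each $\theta_{t+1}$ lies between $\theta_t$ and $S^{-1}(u)$, so the angle is bounded.

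The comparison principle also gives $\phi(y)-\phi(x)\ge k_0\Delta\theta$ whenever $y\ge x$ componentwise. Hence $\phi$ is locally bounded. Its graph is the complement of the two open sets above, so $\phi$ is continuous. Moreover, $\phi(\theta,0)=S(\theta)$, and the map $a\mapsto\phi(f(x,a))$ increases at rate at least $k_0h^2$ and equals $\phi(x)$ at $a=-\phi(x)$.

If $|\phi(x)|>\bar a$, comparison shows that no admissible action sequence keeps the angle bounded. Conversely, a successor $x'$ of a state in $\mathcal X$ belongs to $\mathcal X$ whenever $|\phi(x')|\le\bar a$. Indeed, $\theta'>\bar\theta$ would imply $\omega'>0$ and hence $\phi(x')\ge S(\bar\theta)>\bar a$. The other side is symmetric, and the velocity bound follows from the two angle bounds. Therefore
$$\mathcal X_V=\{x\in\mathcal X:|\phi(x)|\le\bar a\},\qquad\mathcal Q_V[x]=\{a\in\mathcal A:|\phi(f(x,a))|\le\bar a\}.$$
For $x\in\mathcal X_V$, the slice is an interval whose endpoints depend continuously on $x$, so $d$ is continuous. In addition, $d(x,a)\ge\delta>0$ implies $|\phi(f(x,a))|\le\bar a-k_0h^2\delta$.

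Choose $0<s_0\le\min(1,\bar a/2)$ such that changing an action by at most $s_0$ changes $\phi\circ f$ by at most $\bar a/2$ on $\mathcal X\times\mathcal A$. Let $0<s\le s_0$, and let $x\in\mathcal X$ satisfy $0\le\phi(x)\le\bar a-s$. Every action in $[-\phi(x)-s,-\phi(x)]$ is admissible and leads to a state with $\phi\in[-\bar a/2,\phi(x)]$. By symmetry,
$$\{x\in\mathcal X:|\phi(x)|\le\bar a-s\}\subset\mathcal X_{s/2}.$$
Assumption 1 thus holds with $\rho=\frac12\min(\bar a-|\phi|,s_0)$ and $\beta=1$. Since $\phi$ is strictly increasing in $\theta$, the set $\mathcal O$ contains $\operatorname{int}\mathcal X_V$. ∎
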